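# Exact Second-Order Hit Ratios for Time Domain Buffer Sharing with Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a buffer of size $L$ fed by a Poisson stream of content items with rate $\lambda$. Each item is requested at most once, after a random delay, and cannot be recovered after eviction. There are finitely many content classes, whose delays have piecewise monotone hazard rates with no downward jumps. Chen and Poor optimized the hit ratio over policies that assign maximum caching times in advance. Here it is optimized over all causal policies, as $L\to\infty$ with $s=L/\lambda$ fixed below saturation and outside a finite exceptional set.

The optimum is found explicitly up to $o(1/L)$ for a single class, for any number of classes with nonincreasing hazard rates, and wherever the infinite-buffer cost-rate function is strictly concave. A formula with one more term is proved for nondecreasing hazard rates, provided that the mean delays are distinct and the initial hazard rates satisfy an ordering condition. An index policy attains each formula, and in the remaining cases it is optimal up to $O(1/L)$. By comparison, preassigned caching times lose order $L^{-1/2}$ beyond the initial linear piece of the cost-rate function.

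## I. Introduction

A receiver that stores pushed content must decide how long each item deserves a place in its buffer. The decision depends on the distribution of the time until the item is requested, which is called the request delay information (RDI).

Chen and Poor [1] solved this problem under a constraint on the average buffer occupancy. Their answer is a concave function $\breve r(s)$, the largest hit ratio available with mean caching time $s$. For a buffer of size $L$, they assign each item a maximum caching time and block arrivals that find the buffer full. With Poisson arrivals, the best such policy has hit ratio
$$
r^{\mathrm{CP}}(L)=\max_{x}\ \breve r(x)\,[1-B(L,\lambda x)], \tag{1}
$$
where $B$ is Erlang's loss formula. Policies that react to the buffer state have been studied by dynamic programming [2], [3]. We are not aware of a formula for their optimal hit ratio beyond the first order.

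The closest asymptotic results concern loss systems without eviction. Static admission rules have relative loss $O(L^{-1/2})$ [4]. Balseiro, Ma, and Zhang [5] showed that this order is usually tight for static rules, and that rules depending on the occupancy do better. For overloaded systems with finitely many customer types, Xie, Gurvich, and Küçükyavuz [6] obtained the optimal order $(\log L)/L$. Bray [7] removed the logarithm by allowing a short view of the future. Gaps of order $1/L$ or less per component are also known, under suitable conditions, for systems of $L$ weakly coupled Markov chains [8], [9].

In caching, hazard rates determine optimal timers [10], and keeping the items of highest hazard rate is optimal when absent items can be fetched at will [11], [12]. Replacement rules that weigh future hits against occupied time appear in [13], [14].

In this paper, we determine the second-order term of the optimal causal hit ratio $r^*(L)$. Consider a single class whose hazard rate is piecewise monotone with no downward jumps. For all but finitely many unsaturated values of $s=L/\lambda$ at which $\breve r''(s)$ exists, we prove that
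$$
r^*(L)=\breve r(s)-\frac1\lambda\left[\frac{s\,|\breve r''(s)|}{2}+\frac{\breve r(s)\,\breve r'(s)}{1-\breve r(s)}\right]+o(1/L). \tag{2}
$$
The first correction is caused by fluctuations in the number of items worth keeping. The second is the cost of slots that have been freed by hits and await an arrival. Formula (2) is attained by an index policy that does not know $\lambda$.

Theorem 5, our main result, extends (2) to several classes when $\breve r$ is strictly concave near $s$ or the hazard rates are nonincreasing. For nondecreasing hazard rates with distinct means and suitably ordered initial values, it identifies a third correction, caused by items that are admitted and then displaced. We do not determine the constant on every linear piece of $\breve r$ when there are several classes. On the remaining pieces we prove a lower bound on the loss and the order $1/L$.

Section II describes the model. Sections III and IV bound the hit ratio of every causal policy, and Section V shows that index policies meet these bounds. Section VI evaluates the formulas for RDI families from [1], and Section VII concludes.

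## II. System Model

Items arrive according to a Poisson process of rate $\lambda$ on the whole time axis. Independently, each item belongs to class $i\in\{1,\dots,N\}$ with probability $\pi_i>0$ and has a request delay $X\in(0,\infty]$. The value $X=\infty$ means that the item is never requested. The finite part of the law of $X$ has density $p_i$. We write
$$
\bar P_i(a)=\Pr\{X>a\},\qquad \mathcal S_i=\{a\ge0:\bar P_i(a)>0\},\qquad h_i=p_i/\bar P_i ,
$$
and $p_i(0)$ denotes the right limit at zero. An item is *pending* from its arrival until its request.

We assume (A1) throughout, and (A2) only where it is stated.

- **(A1)** Each $\mathcal S_i$ is a finite union of intervals, inside each of which the hazard rate $h_i$ is continuous and either strictly monotone or constant.
- **(A2)** $h_i(a-)\le h_i(a+)$ for every $i$ and every positive $a\in\mathcal S_i$.

The exponential, uniform, triangular, Pareto, and arcsine laws in Table I of [1] satisfy both.

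The buffer is empty at time $0$ and is offered every later arrival. A request for a cached item is a *hit* and frees its slot. A policy may evict an item at any time, including on arrival, and must leave at most $L$ items cached. Evicted items never return. A policy is *causal* if its eviction times are stopping times for the history of arrivals, classes, requests, and independent randomization.

Given a horizon $T$, the *rate* of a type of event is its expected count in $[0,T]$ divided by $T$. We observe the system at an independent time $t$, uniform on $[0,T]$, and write $\langle Y\rangle=\mathbb E\,Y(t)$. The rate of hits is then
$$
R=\Big\langle \sum_{\text{cached}}h\Big\rangle ,
$$
where $h$ is evaluated at each item's class and age. The optimal hit ratio $r^*(L)$ is the supremum of $\limsup_{T\to\infty}R/\lambda$ over causal policies.

Asymptotic statements refer to $L\to\infty$ with $s=L/\lambda$, the $\pi_i$, and the RDIs fixed. We prove them for an arbitrary sequence of horizons $T\ge L^3$. Choosing horizons that nearly attain the upper or lower limit in $T$ transfers them to long-run hit ratios. The positive constants $c$ and $C$ do not depend on $L$ and may change between occurrences.

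## III. An Upper Bound for Causal Caching

In this section, we attach an index to every pending item and use it to bound the hit ratio.

### A. The Caching Index

A maximum caching time $a$ gives hit probability $r_i(a)=1-\bar P_i(a)$ and mean caching time $s_i(a)=\int_0^a\bar P_i$. Let $\breve r_i$ be the least nondecreasing concave majorant of the curve $(s_i(a),r_i(a))$. The cost-rate function of [1] is
$$
\breve r(x)=\max\Big\{\sum_i\pi_i\breve r_i(x_i):\ x_i\ge0,\ \sum_i\pi_ix_i=x\Big\}.
$$
First derivatives are taken from the right. For $y>0$, define
$$
\eta_i(a)=\breve r_i'(s_i(a)),\qquad \tau_i(y)=\inf\{a:\eta_i(a)\le y\},\qquad \sigma(y)=\sum_i\pi_i s_i(\tau_i(y))\le\frac1y .
$$
We call $\eta_i(a)$ the *index* of a class-$i$ item of age $a$. It is nonincreasing and right-continuous. It is the running minimum of a Gittins index [15], and Lemma 2 below is a form of Weber's prevailing-charge argument [16].

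We have $\breve r_i(x)=\int_0^\infty\min\{x,s_i(\tau_i(y))\}\,dy$. Allocating caching time in decreasing order of slope therefore gives
$$
\breve r(x)=\int_0^\infty\min\{x,\sigma(y)\}\,dy,\qquad\qquad \breve r'(x)>y\iff\sigma(y)>x. \tag{3}
$$

The *penalty* for an eviction at age $a\in\mathcal S_i$ is
$$
V_i(a)=\frac{\breve r_i(s_i(a))-r_i(a)}{\bar P_i(a)}=\frac1{\bar P_i(a)}\int_0^a(\eta_i-h_i)\bar P_i\ \ge0. \tag{4}
$$
Since $\breve r_i\le1$, it satisfies
$$
V_i(a)+\mathbb E\Big[\int_a^X\eta_i\ \Big|\ X>a\Big]\le1. \tag{5}
$$

**Lemma 1.**

(a) If $V_i(a)>0$, then $\eta_i$ is constant near $a$.

(b) The function $\breve r$ has finitely many corners and linear pieces.

(c) Under (A2), $\eta_i$ is continuous on $\mathcal S_i$, and $h_i(a+)=\eta_i(a)$ whenever $a>0$ and $V_i(a)=0$.

*Proof:* The least concave majorant of a continuous curve is affine near any point where it does not touch the curve. This proves (a).

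The curve has slope $h_i$. By (A1), it consists of finitely many differentiable arcs, each strictly convex, strictly concave, or straight. The majorant is differentiable wherever it touches the interior of an arc, so its corners are ends of arcs. A bounded maximal linear piece touches the curve at both ends. It cannot lie in the interior of a single arc of any of the three kinds, so it contains an end of an arc. Hence $\sigma$ has finitely many jumps and intervals of constancy, and (3) gives (b).

If $a>0$ and $V_i(a)=0$, the nonnegativity in (4) and (A2) give $\eta_i(a-)\le h_i(a-)\le h_i(a+)\le\eta_i(a)$. These are equalities because $\eta_i$ is nonincreasing. Together with (a), this proves (c). ∎

**Lemma 2.** If a class-$i$ item is followed until a bounded stopping age $A$, then
$$
\Pr\{X\le A\}=\mathbb E\int_0^{X\wedge A}\eta_i-\mathbb E[V_i(A);\,X>A]. \tag{6}
$$

*Proof:* Consider the process
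$$
\mathbb 1\{X\le a\}+V_i(a)\mathbb 1\{X>a\}-\int_0^{X\wedge a}\eta_i .
$$
It is constant after age $X$. Given $X>a$, its later increments have mean zero by (4). The item is independent of all others, so this is a martingale for the whole history. It is dominated by the integrable variable $2+\int_0^X\eta_i$, and optional stopping gives (6). ∎

From now on, $0<s<s^{\sup}:=\sup\{x:\breve r'(x)>0\}$, and
$$
r=\breve r(s),\qquad \beta=\breve r'(s)>0 .
$$

We call $s$ *curved* if $\breve r$ is differentiable at $s$ and strictly concave near $s$, and $\beta\ne\inf_{\mathcal S_i}\eta_i$ for all $i$.

A linear piece of slope $\beta$ is the interval $[\sigma(\beta),\sigma(\beta-)]$. Cut it into consecutive segments of lengths $\pi_i[s_i(\tau_i(\beta-))-s_i(\tau_i(\beta))]$, $i=1,\dots,N$. We call $s$ *flat* if it is interior to one of these segments, say that of class $m$. The pending class-$m$ items of index $\beta$ are then called *marginal*.

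By Lemma 1(b), all but finitely many $s\in(0,s^{\sup})$ are curved or flat.

### B. The Cost of Fluctuations

Let $N_y$ and $K_y$ count the pending and the cached items of index greater than $y$, and put $D_y=\min\{L,N_y\}-K_y\ge0$. The variable $N_y$ is Poisson with mean $\lambda\sigma(y)$. In particular, $\Pr\{N_y<L\}$ is exponentially small for each fixed $y<\beta$. Let $\Pi$ be the expected eviction penalty per unit time.

**Theorem 1.** Let $\Gamma_L$ be a sum of $L$ independent unit exponential variables, and let $U=\lambda\,\mathbb E\,\breve r(\Gamma_L/\lambda)$. For all $L$, $\lambda$, and $T$, every causal policy satisfies
$$
U-R\ \ge\ \Pi+\int_0^\infty\langle D_y\rangle\,dy\ \ge\ 0. \tag{7}
$$

*Proof:* Apply Lemma 2 to each arrival, stopping at its eviction or at time $T$. This gives
$$
R+\Pi\le\Big\langle\sum_{\text{cached}}\eta\Big\rangle=\int_0^\infty\langle K_y\rangle\,dy .
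$$
Stopping a unit Poisson process at the earlier of its $L$th point and time $\lambda\sigma(y)$ shows that $\mathbb E\min\{L,N_y\}=\mathbb E\min\{\Gamma_L,\lambda\sigma(y)\}$. By (3), the integral of this quantity over $y$ is $U$. ∎

Suppose that $\breve r''(s)$ exists. Then $[\breve r(x)-r-\beta(x-s)]/(x-s)^2$ is bounded and tends to $\breve r''(s)/2$ as $x\to s$. The variable $\Gamma_L/\lambda$ has mean $s$, variance $s/\lambda$, and fourth central moment $O(\lambda^{-2})$. Therefore,
$$
U=\lambda r-\tfrac12 s\,|\breve r''(s)|+o(1). \tag{8}
$$
At a corner, bounding $\breve r$ by its two tangents gives instead $U\le\lambda r-c\sqrt L$. Some values of $s$ must therefore be excluded from any result of order $1/L$.

### C. Caching with Preassigned Times

The next lemma measures the loss in (1). It is the counterpart of Propositions 3 and 6 of [5]. Its hypothesis holds whenever $s$ lies beyond the initial linear piece of $\breve r$, if there is one.

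**Lemma 3.** If $r>\beta s$, then $r-r^{\mathrm{CP}}(L)=\Theta(L^{-1/2})$.

*Proof:* The choice $x=s$ loses $rB(L,L)=O(L^{-1/2})$. For any $x$, write $B=B(L,\lambda x)$. Concavity gives
$$
\lambda r-\lambda\breve r(x)(1-B)\ \ge\ \lambda(r-\beta s)B+\beta\,[L-\lambda x(1-B)],
$$
and both terms are nonnegative. If $\lambda x\le L-\sqrt L$, the second is at least $\beta\sqrt L$. Otherwise,
$$
B\ge B(L,L-\sqrt L)\ge\Pr\{\mathrm{Poisson}(L-\sqrt L)=L\}\ge c/\sqrt L .
$$
∎

## IV. The Cost of Vacant Slots

A slot freed by a hit stays empty until an item arrives. In this section, we quantify the resulting loss for every causal policy.

Call class $i$ *active* if $\eta_i(0)\ge\beta$, and *inactive* otherwise. The infinite-buffer optimum does not use inactive classes, but a finite buffer can use them to fill vacancies briefly. They satisfy $p_j(0)\le\eta_j(0)<\beta$. Define
$$
\Lambda(y)=\sum_{i\text{ active}}\pi_i+\sum_{j\text{ inactive}}\pi_j\mathbb 1\{p_j(0)>y\},\qquad
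\Phi(s)=\int_0^\beta\frac{r}{\Lambda(y)-r}\,dy. \tag{9}
$$
For $y$ just below $\beta$, we have $r<\breve r(\sigma(y))\le\sum_{i\text{ active}}\pi_i$. Hence the denominator in (9) is bounded away from zero.

### A. Vacancies and the Hit Intensity

Let $I=\lambda^{-1}\sum_{\text{cached}}h$ be the normalized hit intensity. Given $\zeta>0$, choose step functions $\hat h_i\ge0$ of bounded support with $\sum_i\pi_i\int|h_i-\hat h_i|\bar P_i\le\zeta$. Put $\hat I=\lambda^{-1}\sum_{\text{cached}}\hat h$.

**Lemma 4.** Under any sequence of causal policies, the following hold.

(a) The variables $I$ are uniformly integrable, $\langle|I-\hat I|\rangle\le\zeta$, and $\hat I$ has expected variation $O(1)$ per unit time.

(b) A set of cached items of mean size $o(\lambda)$ receives hits at rate $o(\lambda)$.

(c) Fix $M$. With probability $1-o(1)$, the hits in $(t,t+M/\lambda]$ coincide with a process that, given the history at $t$, is Poisson of rate $\lambda I(t)$ and independent of the arrivals.

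*Proof:* The sum of $|h-\hat h|$ over all pending items has mean at most $\zeta\lambda$. The sum of $\hat h/\lambda$ over them is bounded in $L^2$, and each arrival contributes $O(1/\lambda)$ to the variation of $\hat I$. Since $\hat h$ is bounded and $\zeta$ is arbitrary, (a) and (b) follow.

The same estimates give $\int_0^M\mathbb E|I(t+x/\lambda)-I(t)|\,dx\to0$. A point process with a stochastic intensity can be realized as the points of a unit planar Poisson process below the graph of that intensity [17]. Replacing the graph by the constant $\lambda I(t)$ proves (c). Independence holds because the planar process and the arrivals are Poisson for the same history and have no common jump times. ∎

**Lemma 5.** Let $\mathcal K$ be an adapted set of cached items, and suppose that $H=L-|\mathcal K|$ has bounded mean. Apart from exceptional jumps of rate $O(1)$, suppose that $H$ increases at every hit in $\mathcal K$, and decreases only by unit steps at arrivals from classes of total probability $\Lambda$. Then every subsequential limit in law $(I^*,H^*)$ of $(I,H)$ satisfies
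$$
\Pr\{H^*\ge n\mid I^*\}\ge(I^*/\Lambda)^n,\qquad n\ge0. \tag{10}
$$
Equality holds if, apart from such jumps, $H$ rises by one at each hit in $\mathcal K$, falls by one at each of those arrivals that finds $H>0$, and does not change otherwise.

*Proof:* Let $\psi\ge0$ be bounded and Lipschitz, and let $\lambda I_{\mathcal K}$ be the hit intensity of $\mathcal K$. Sum the jumps of the bounded process $\psi(\hat I)\mathbb 1\{H>n\}$ over $[0,T]$. Changes of the first factor contribute $O(1)$ per unit time by Lemma 4(a). Hence
$$
\big\langle\psi(\hat I)I_{\mathcal K}\mathbb 1\{H=n\}\big\rangle\le\Lambda\big\langle\psi(\hat I)\mathbb 1\{H=n+1\}\big\rangle+O(1/\lambda).
$$
Let $L\to\infty$ and then $\zeta\to0$, using Lemma 4(a) and (b). Since $\psi$ is arbitrary,
$$
I^*\Pr\{H^*=n\mid I^*\}\le\Lambda\Pr\{H^*=n+1\mid I^*\}.
$$
Summing over $n\ge k$ and iterating in $k$ gives (10). Under the additional conditions, each step is an equality. ∎

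### B. General RDI

**Theorem 2.** For every $s\in(0,s^{\sup})$ and every sequence of causal policies, $\liminf(U-R)\ge\Phi(s)$.

*Proof:* We may pass to a subsequence on which $U-R$ is bounded. Then $\langle I\rangle=R/\lambda\to r$. Choose a positive $\beta'<\beta$ that exceeds $\eta_j(0)$ for all inactive $j$. Restricting the integral in (7) to $[\beta',(\beta+\beta')/2]$ gives $\langle L-K_{\beta'}\rangle=O(1)$. In particular, the mean number of cached inactive items is bounded.

We first sharpen the accounting for these items. Fix a small $\varepsilon>0$, and choose $\delta_0>0$ such that $h_j\le p_j(0)+\varepsilon\le\beta'$ on $(0,\delta_0]$ for all inactive $j$. For sufficiently small $\delta>0$,
$$
r_j(a)-r_j(\delta)\le\beta'\,[s_j(a)-s_j(\delta)]\qquad\text{for all }a>\delta .
$$
This is clear for $a\le\delta_0$. For $a>\delta_0$, the ratio of the two increments is at most $\eta_j(0)/(1-\delta/s_j(\delta_0))$. Thus the residual delay after age $\delta$ has index at most $\beta'$. By Lemma 2 applied to that delay, the expected hits after age $\delta$ are at most $\beta'$ times the expected caching time after age $\delta$.

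Give an active item a weight equal to its index. Give an inactive item the weight $p_j(0)+\varepsilon$ before age $\delta$ and $\beta'$ afterwards. For $y<\beta'$, let $H_y$ be $L$ minus the number of cached items of weight greater than $y$. Repeating the proof of Theorem 1 with these weights gives
$$
U-R\ \ge\ \int_0^{\beta'}\langle H_y\rangle\,dy+\Pi_{\mathrm{act}}-o(1), \tag{11}
$$
where $\Pi_{\mathrm{act}}$ is the part of $\Pi$ due to active items.

The process $H_y$ is at most $L-K_{\beta'}$. It decreases only at arrivals from classes of total probability $\Lambda(y-\varepsilon)$, or when a cached inactive item reaches age $\delta$. The latter events have rate at most $\langle L-K_{\beta'}\rangle/\delta=O(1)$.

Lemma 5 therefore applies, and every limit has $\mathbb EI^*=r$. Jensen's inequality gives $\mathbb E(I^*)^n\ge r^n$, so
$$
\liminf\langle H_y\rangle\ \ge\ \sum_{n\ge1}\Big(\frac{r}{\Lambda(y-\varepsilon)}\Big)^n=\frac r{\Lambda(y-\varepsilon)-r}.
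$$
Apply Fatou's lemma in (11), and let $\varepsilon\downarrow0$ and $\beta'\uparrow\beta$. ∎

### C. Nondecreasing Hazard Rates

Suppose that every $h_i$ is nondecreasing on $\mathcal S_i$, and that the mean delays satisfy $\nu_1<\dots<\nu_N<\infty$. The allocation problem of [1] is then a linear program, and $\eta_i=1/\nu_i$ on $\mathcal S_i$.

At a flat point with marginal class $m$, we have $\beta=1/\nu_m$. Put $\pi_H=\sum_{i<m}\pi_i$, so that $\pi_H<r<\pi_H+\pi_m$, and define
$$
\Psi(s)=(\beta-p_m(0))\,\pi_H\Big(\frac1{r-\pi_H}-\frac1{\pi_m}\Big). \tag{12}
$$

Here and at any other flat point, $G_\delta(t)$ denotes the number of marginal items that are cached at time $t$ and are evicted, while still marginal, during $(t,t+\delta]$.

**Theorem 3.** In the setting of this subsection, suppose that $p_j(0)\le p_m(0)$ for all $j>m$. Then every sequence of causal policies satisfies $\liminf(U-R)\ge\Phi(s)+\Psi(s)$.

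*Proof:* We may assume that $\Psi(s)>0$. Use the preceding proof with $\kappa:=\beta'-p_m(0)-\varepsilon>0$. For $p_m(0)+\varepsilon\le y<\beta'$, all the $H_y$ equal one process $H=L-|\mathcal K|$. The set $\mathcal K$ consists of the cached active items and the cached inactive items of age at least $\delta$.

The penalty $V_m(a)=1-\beta\,\mathbb E[X-a\mid X>a]$ is nondecreasing, and equals $(\beta-p_m(0))a+o(a)$ near zero. Taking $\delta$ small, we get $V_m(a)\ge\kappa\min\{a,\delta\}$. An item evicted at age $a$ is counted by $G_\delta$ for a time $\min\{a,\delta\}$. Therefore, (11) gives
$$
U-R\ \ge\ \int_0^{p_m(0)+\varepsilon}\langle H_y\rangle\,dy+\kappa\,\langle H+G_\delta\rangle-o(1). \tag{13}
$$

Next, nonmarginal members of $\mathcal K$ are evicted at rate $o(\lambda)$. For inactive members, this holds because they join $\mathcal K$ at rate $O(1)$. For classes $i<m$, the part of (7) with $\beta<y<1/\nu_{m-1}$ bounds the mean number of uncached pending items. An item evicted at an age where $\bar P_i>\zeta$ remains pending for a fixed positive time with probability bounded below. Such evictions thus have rate $O(1)$. The other ages are reached at rate at most $\zeta\lambda$, and $\zeta$ is arbitrary.

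Let $S_M$ be the maximum, over $v\in[t,t+M/\lambda]$, of the number of arrivals from classes $i<m$ minus the number of hits in $(t,v]$. Since $|\mathcal K|\le L$ at all times, with probability $1-o(1)$ we have $H+G_\delta\ge\max\{H,S_M\}$.

Apply Lemma 4(c), and let $L\to\infty$ and then $M\to\infty$. Given $I^*=x$, the limit $S$ of $S_M$ is the maximum of a walk that steps up at rate $\pi_H$ and down at rate $x$. It is conditionally independent of $H^*$, and $\Pr\{S\ge n\mid I^*=x\}=\min\{1,\pi_H/x\}^n$. By (10), $H^*$ dominates a geometric variable of ratio $x/(\pi_H+\pi_m)$. The minimum of two independent geometric variables is geometric with the product of their ratios. Hence
$$
\mathbb E[\max\{H^*,S\}\mid I^*=x]\ \ge\ \frac{x}{\pi_H+\pi_m-x}+\frac{\pi_H}{x-\pi_H}-\frac{\pi_H}{\pi_m}, \tag{14}
$$
with the right side read as $+\infty$ outside $(\pi_H,\pi_H+\pi_m)$.

This function of $x$ is convex, so $\liminf\langle H+G_\delta\rangle$ is at least its value at $r$. Substituting into (13) and letting $\varepsilon\downarrow0$ and $\beta'\uparrow\beta$ completes the proof. ∎

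## V. Index Caching with Finite Buffer

In this section, $s$ is curved or flat. We define two policies, show that they keep nearly the right items, and compute the optimal hit ratio.

### A. The Policies

Rank the items by decreasing index. Break ties in favor of the smaller class number and, within a class, the older item. The *index policy* accepts every arrival and evicts the lowest-ranked item whenever there are $L+1$. Like the arithmetic caching of [1], it needs neither $\lambda$ nor the $\pi_i$. It also has no parameter to adjust.

The *tuned index policy* follows the same rule, except that an inactive item is ranked by $\inf_{0\le u\le a}h_j(u+)$ in place of $\eta_j(a)$. This quantity starts at $p_j(0)$, is nonincreasing and right-continuous, and is at most $h_j$ almost everywhere. The tuned policy needs to know which classes are inactive. The two policies coincide when $N=1$ or when all hazard rates are nonincreasing.

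Fix $y_0\in(0,\beta)$ above every inactive $\eta_j(0)$, such that $\sigma$ is continuous on $[y_0,\beta)$. We define the *high* items as follows.

- If $s$ is curved, choose $y_0$ and $y_1>\beta$ so close to $\beta$ that $\sigma$ is positive and continuous on $[y_0,y_1]$, and that this interval contains no value $\inf_{\mathcal S_i}\eta_i$. A pending item is high if its index exceeds $y_1$.
- If $s$ is flat, put $y_1=\beta$. A pending item is high if its index exceeds $\beta$, or if its index equals $\beta$ and its class number is less than $m$.

An item is *lost* if it is evicted while high, or if it is pending at time $0$ with index above $y_0$. Lemmas 6 to 8 apply to both policies.

**Lemma 6.** High items are evicted at rate $O(e^{-c\lambda})$. The sum of the indices of the pending lost items has mean $O(\lambda^{-2})$.

*Proof:* A high item is evicted only when an arrival finds at least $L$ high items pending. Their number is Poisson with mean $\lambda s'$ for some $s'<s$, which proves the first claim. The expected number of lost items up to time $T$ is thus $O(\lambda+Te^{-c\lambda})$. By (5), each has expected remaining integrated index at most $1$. Divide by $T\ge L^3$. ∎

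### B. The Buffer Contents

**Lemma 7.** If $s$ is curved, then $\sup_{y\ge y_0}\langle D_y^2\rangle=O(1)$.

*Proof:* Let $W_n$ count the uncached pending items of index above $y_0$ for which fewer than $L-n$ pending items have a larger index. For $y\ge y_0$, we have $(D_y-n)^+\le W_n$, and hence $D_y^2\le2\sum_{n=0}^LW_n$. It suffices to show that $\langle W_n\rangle\le Ce^{-cn}+O(\lambda^{-2})$ uniformly in $n$. Lost items contribute $O(\lambda^{-2})$. Every other item counted by $W_n$ was evicted with index in $(y_0,y_1]$.

We use Mecke's formula [18]: the expectation of a sum over the points of a Poisson process is obtained by adding a tagged point and integrating against the intensity measure $\mu$. Tag a class-$i$ item that has age $a$ and index $\ell\in(y_0,y_1]$ at time $t$. Let $\mathcal A$ be the set of other items that are pending at $t$ with index above $\ell$. Its intensity is $\mu(\mathcal A)=\lambda\sigma(\ell)\ge c\lambda$.

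Consider those $k\ge1$ for which $(k-1)/\lambda\le a$ and $\ell_k:=\eta_i(a-(k-1)/\lambda)\le y_1$. Let $\mathcal A_k$ be the set of other items that are pending with index at least $\ell_k$ at some time in $(t-k/\lambda,\,t-(k-1)/\lambda]$. If the tagged item was evicted with index at most $y_1$, then $|\mathcal A_k|\ge L$ for one of these $k$.

Three estimates describe these sets.

1. We have $\mu(\mathcal A_k)\le\lambda\sigma(\ell_k)+1$, because a member either qualifies at the start of the interval or arrives during it.
2. We have $\mu(\mathcal A_k\setminus\mathcal A)\le k$. Almost every such item ceases to be pending with index at least $\ell_k$ during $[t-k/\lambda,t]$, and these exits have intensity at most $\lambda$.
3. We have $\sigma(\ell)-\sigma(\ell_k)\ge\pi_i[s_i(a)-s_i(a-(k-1)/\lambda)]\ge b(k-1)/\lambda$, where $b=\pi_i\bar P_i(\tau_i(y_0))$. This holds because $\eta_i$ is strictly decreasing while its value lies in $[y_0,y_1]$. The choice of that interval ensures $b>0$.

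Writing $\mu^+=\mu(\mathcal A_k\setminus\mathcal A)$ and $\mu^-=\mu(\mathcal A\setminus\mathcal A_k)$, we obtain
$$
\mu^+\le k,\qquad \mu^-\ge\mu^++bk-2 .
$$

Given $|\mathcal A|=j$, the counts $|\mathcal A_k\setminus\mathcal A|$ and $|\mathcal A\setminus\mathcal A_k|$ are independent, the first Poisson and the second binomial. Take a small $\theta>0$ and put $\alpha=e^{-\theta}(1-e^{-\theta})$. For $j\ge e^{-\theta}\mu(\mathcal A)$, Chernoff's bound gives
$$
\Pr\{|\mathcal A_k|\ge L\mid|\mathcal A|=j\}\le e^{-\theta(L-j)+(e^\theta-1)\mu^+-\alpha\mu^-}\le e^{-\theta(L-j)+2-\alpha bk/2}.
$$
The last step uses $e^\theta-1-\alpha=O(\theta^2)$. The sum over $k$ is at most $Ce^{-\theta(L-j)}$.

The event $|\mathcal A|<e^{-\theta}\mu(\mathcal A)$ has exponentially small probability, and the tagged points have total intensity $O(\lambda)$. Its contribution is therefore negligible.

Finally, for each $j$, the integral of $\Pr\{|\mathcal A|=j\}$ over the tagged point is at most $1$. Indeed, indices in $(y_0,y_1]$ are almost surely distinct, so at most one such item has exactly $j$ items above it. Summing $Ce^{-\theta(L-j)}$ over $j<L-n$ proves the lemma. ∎

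The flat case needs control of the age distribution inside the buffer. We defer its proof to the appendix.

**Lemma 8.** Let $s$ be flat, and let $H$ be $L$ minus the number of cached high or marginal items.

(a) The number of cached marginal items in any fixed age interval, divided by $\lambda$, converges in probability to a constant.

(b) There is a $\delta>0$ with the following property. Let $t+\xi$ be the time of the last eviction counted by $G_\delta(t)$, with $\xi=0$ if there is none. Each of $H$, $G_\delta$, and $\lambda\xi$ exceeds $n$ with probability at most $Ce^{-cn}+O(\lambda^{-2})$, uniformly in $n$.

Since $H$ and $G_\delta$ are at most $L$, both have bounded second moments.

The lemma also controls the penalty rate $\Pi_m$ of marginal items. Put $a_0=\tau_m(\beta)$ and $\kappa_0=\beta-h_m(a_0+)$. Lemma 1(a) and (4) give $V_m(a_0+x)=\kappa_0x+o(x)$. Given $\zeta>0$, choose $\delta'\le\delta$ such that $V_m(a_0+x)\le(\kappa_0+\zeta)x$ for $x\le\delta'$. Evictions with $x\le\delta'$ contribute at most $(\kappa_0+\zeta)\langle G_\delta\rangle$. The others have penalty at most $1$ and rate at most $(2L/\delta')\Pr\{\xi>\delta'/2\}=o(1)$. Thus
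$$
\Pi_m\le\kappa_0\langle G_\delta\rangle+o(1). \tag{15}
$$

**Theorem 4.** If $s$ is curved or flat, both index policies satisfy $U-R=O(1)$. Their hit ratios are therefore within $O(1/L)$ of $r^*(L)$.

*Proof:* If $s$ is curved, apply Lemma 2 and stop each item at its eviction, at age $\tau_i(y_0)$, or at time $T$. By Lemma 1(a), penalties occur only at evictions of high items and at time $T$. Hence
$$
R\ge\int_0^\infty\langle K_{\max\{y,y_0\}}\rangle\,dy-o(1).
$$
Compare this with $U=\int_0^\infty\mathbb E\min\{L,N_y\}\,dy$. The range $y\le y_1$ contributes $O(1)$ to the difference, by Lemma 7 and $\mathbb E(L-N_{y_0})^+\to0$. The range $y>y_1$ contributes $o(1)$ by Lemma 6.

If $s$ is flat, replace $\tau_i(y_0)$ by the age at which the item ceases to be high or marginal. The penalty vanishes there as well. Lemma 6 and (3) give
$$
R\ge\beta(L-\langle H\rangle)+\lambda\int_\beta^\infty\sigma(y)\,dy-\Pi_m-o(1)=\lambda r-O(1).
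$$
Since $U\le\lambda r$ by concavity, the result follows. ∎

### C. The Optimal Hit Ratio

**Theorem 5.** Assume (A1) and (A2), and let $L\to\infty$ with $s=L/\lambda\in(0,s^{\sup})$ fixed. Then
$$
r^*(L)=\mathbb E\,\breve r(\Gamma_L/\lambda)-\frac{\Phi(s)}\lambda+o(1/L) \tag{16}
$$
in each of the following cases:

1. $s$ is curved;
2. $s$ is flat and all hazard rates are nonincreasing;
3. $s$ is flat, $m$ is the only class whose index equals $\beta$ on an interval of ages, and either $\tau_m(\beta)>0$ or $m$ is the only active class.

Under the hypotheses of Theorem 3,
$$
r^*(L)=\breve r(s)-\frac{\Phi(s)+\Psi(s)}\lambda+o(1/L). \tag{17}
$$
In all these cases, the hit ratio of the tuned index policy has the same expansion.

*Proof:* Theorems 2 and 3 give the upper bounds, since (8) yields $U=\lambda r+o(1)$ at flat points. It remains to analyze the tuned policy.

*Step 1: The hit intensity.* The number of cached items of a given class in a given age interval, divided by $\lambda$, converges in probability to a constant. At a flat point, this follows from Lemmas 6 and 8.

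At a curved point, take $y_0\le y<\beta<y'\le y_1$. By Lemma 7, the mean number of cached items of index at most $y$ is bounded. By Lemma 6 with $y'$ in place of $y_1$, the mean number of uncached pending items of index above $y'$ tends to zero. The pending items between these levels have mean number $\lambda[\sigma(y)-\sigma(y')]$, which is an arbitrarily small multiple of $\lambda$. This proves the claim.

Hence every $\hat I$ converges in probability to a constant. Lemma 4(a) and Theorem 4 then give $I\to r$ in probability.

*Step 2: The vacancies.* Let $\tilde K_y$ count the cached items whose tuned index exceeds $y$, and put $H_y=L-\tilde K_y$. For fixed $y<\beta$, Lemmas 7 and 8 give $\langle H_y^2\rangle=O(1)$.

Choose $y'$ with $\max\{y,y_0\}<y'<\beta$. A cached item whose tuned index falls from above $y$ to at most $y$ has first spent a fixed positive time with tuned index in $(y,y']$. For active classes, this follows from Lemma 1(c). For inactive classes, it follows from right continuity at age zero. These passages therefore have rate at most $C\langle H_{y'}-H_y\rangle=O(1)$.

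Apart from them, $H_y$ behaves as in the equality case of Lemma 5, with $\Lambda=\Lambda(y)$. It thus converges in law to a geometric variable of ratio $r/\Lambda(y)$, and
$$
\langle H_y\rangle\to\frac r{\Lambda(y)-r}. \tag{18}
$$
The function $\Lambda$ is constant on $[y_0,\beta)$, so (18) gives $\langle H_{y'}-H_{y_0}\rangle\to0$. Consequently, the rate at which cached active items reach an index at most $y_0$ tends to zero.

*Step 3: The hit rate.* Apply Lemma 2 to active items. For inactive items, bound the hazard rate below by the tuned index. This gives
$$
U-R\le\int_0^\infty\big\langle\min\{L,N_y\}-\tilde K_y\big\rangle\,dy+\Pi_{\mathrm{act}}+o(1).
$$
The integral over $y>y_1$ tends to zero by Lemma 6. On $(0,y_1)$, the integrand is bounded above uniformly by Lemmas 7 and 8. It tends to zero for $y>\beta$, and is at most $\langle H_y\rangle$ for $y<\beta$. Therefore,
$$
U-R\le\Phi(s)+\Pi_{\mathrm{act}}+o(1).
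$$

*Step 4: The penalties in cases 1 to 3.* Evictions of high items, and of active items with index at most $y_0$, have rate $o(1)$. By Lemma 1(a), any other active item can incur a penalty only inside an interval of ages on which its index equals $\beta$.

In case 1, there is no such interval. In case 2, every $V_i$ vanishes. In case 3, only $\Pi_m$ remains. If $\tau_m(\beta)>0$, Lemma 1(c) gives $\kappa_0=0$ in (15). Otherwise, $m$ is the only active class and its items arrive as marginal items. A marginal item can then be evicted only on its own arrival, where the penalty is zero. This proves (16).

*Step 5: The penalties under the hypotheses of Theorem 3.* Here $\Pi_{\mathrm{act}}\le(\beta-p_m(0))\langle G_\delta\rangle+o(1)$, and the process $H$ of Lemma 8 equals $H_{y_0}$.

Let $\mathcal C$ be the set of marginal items cached at time $t$. If a member of $\mathcal C$ is evicted at time $v$, the buffer then contains $L$ items, all high or in $\mathcal C$. The number of evictions from $\mathcal C$ in $(t,v]$ is therefore at most the number of high arrivals, minus the number of hits on high items and members of $\mathcal C$, minus $H(t)$.

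By Lemma 4(b), with probability $1-o(1)$ there are no other hits in $(t,t+M/\lambda]$. Lemma 8(b) now gives $G_\delta\le(S_M-H)^+$ outside an event of probability $Ce^{-cM}+o(1)$. Using $\langle G_\delta^2\rangle=O(1)$, Lemma 4(c), and Steps 1 and 2, and then letting $M\to\infty$, we obtain
$$
\limsup\langle G_\delta\rangle\le\mathbb E(S-H^*)^+=\frac{\pi_H}{r-\pi_H}-\frac{\pi_H}{\pi_m}.
$$
Here $S$ and $H^*$ are independent geometric variables of ratios $\pi_H/r$ and $r/(\pi_H+\pi_m)$. This proves (17). ∎

**Corollary 1.** Assume (A1) and (A2). If $N=1$, or if all hazard rates are nonincreasing, then (16) holds for all but finitely many $s\in(0,s^{\sup})$ and is attained by the untuned index policy. At any of these points where $\breve r''(s)$ exists,
$$
\lim_{L\to\infty}\lambda\,[\breve r(s)-r^*(L)]=\frac{s\,|\breve r''(s)|}2+\Phi(s).
$$

*Proof:* Every curved or flat point falls under one of cases 1 to 3, and the two policies coincide. Apply (8). ∎

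For $N=1$, we have $\Lambda=1$ and $\Phi(s)=\beta r/(1-r)$, which gives (2).

## VI. Examples

We evaluate the formulas for three RDI families used in [1].

*Exponential RDI with uncertain demand.* Let $N=1$ and $p(a)=e^{-a}/2$, so that half of the items are never requested. At $s=\frac14+\frac12\ln2$, we have $r=1/4$, $\beta=1/3$, and $\breve r''(s)=-8/27$. Thus
$$
r^*(L)=\frac14-\frac{4+2\ln2}{27\,\lambda}+o(1/L).
$$

*Pareto RDI.* Let $N=1$ and $p(a)=a^{-2}$ for $a\ge1$. This hazard rate is not monotone. Let $s_0\approx2.146$ solve $e^{s_0-1}=1+s_0$. Then $\breve r$ is linear up to $s_0$ and equals $1-e^{1-s}$ afterwards. For $s>s_0$,
$$
r^*(L)=r-\frac1\lambda\Big[\frac{s(1-r)}2+r\Big]+o(1/L),\qquad r=1-e^{1-s}.
$$

*Two uniform classes.* Let two equally likely classes have delays uniform on $[0,1]$ and $[0,2]$, and let $s=1/2$. Then $m=2$, $r=3/4$, $\beta=1$, $\Phi(s)=3$, and $\Psi(s)=1/2$. Hence
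$$
r^*(L)=\frac34-\frac{7}{2\lambda}+o(1/L).
$$
This example shows that (16) does not extend to all flat points.

In each example $r>\beta s$, so the hit ratio (1) falls short of the optimum by order $L^{-1/2}$.

## VII. Conclusions

We have determined the optimal causal hit ratio of a large finite buffer up to $o(1/L)$ in the cases covered by Theorem 5. The loss relative to the infinite-buffer tradeoff separates into the costs of fluctuations, vacant slots, and displaced marginal items. Ranking items by the slope of their own cost-rate curves attains the optimum to this order, once the classes that serve only to fill vacancies are ranked by their hazard rates.

The exact constant remains open on the other linear pieces with several classes, and for hazard rates with downward jumps. In both situations, Theorems 2 and 4 give a lower bound on the loss and an $O(1/L)$ guarantee at every curved or flat point. We have not determined the second-order term at the finitely many exceptional values of $s$, or for non-Poisson arrivals.

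## Appendix: Proof of Lemma 8

The proof uses two kinds of slack: high items alone do not fill the buffer, while high and marginal items together overfill it. Bray [7] uses the same two margins in a loss system with exponential service times and lookahead. Here the hazard rate may vanish on whole intervals, so we must also rule out bunching of the ages.

Let $N^-$ count the pending high items and $N^+$ the pending high or marginal items. Their means are $\lambda s^-$ and $\lambda s^+$, where $s^-<s<s^+$. Let $Z$ count the uncached high items. An item's *marginal age* is its age minus $a_0=\tau_m(\beta)$. Define
$$
g(x)=\pi_m\bar P_m(a_0+x)\,\mathbb 1\{0\le x<\tau_m(\beta-)-a_0\},\qquad \vartheta=\frac{s-s^-}{s^+-s^-}\in(0,1).
$$
Pending marginal items have intensity $\lambda g$ in marginal age, and $\int g=s^+-s^-$.

The curve of class $m$ touches its majorant at both ends of the linear piece, so $p_m$ has positive integral over the marginal ages. By (A1), there is an interval $[x_0,x_0+2\delta]$ of marginal ages on which $p_m(a_0+x)\ge c_0>0$. This fixes $\delta$.

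Call an event *likely* if it fails with probability $O(\lambda^{-2})$. Finite intersections and fixed time shifts of likely events are likely. By Lemma 6, the event $Z=0$ is likely. Call a variable *light* if it has the tail bound in Lemma 8(b). Sums of light variables are light.

The entrances to and exits from $N^-$ are Poisson processes of the same rate, which is at most $\lambda$. The same holds for $N^+$. Applying the exponential martingale inequality to each process, forwards and backwards from $t$, shows that
$$
F_\gamma=\max_\pm\ \sup_v\big(|N^\pm(v)-N^\pm(t)|-\gamma\lambda|v-t|\big)
$$
is light for every $\gamma>0$. In particular, on any fixed window around $t$ and for any $\varepsilon>0$, it is likely that $N^\pm$ stay within $\varepsilon\lambda$ of their means.

### A. Two Pathwise Inequalities

Let $u\le t$ be the last time at which a high or marginal item was evicted. Choose $w\ge\delta$ so that the pending high or marginal items younger than $w$ have mean number greater than $\lambda(s+s^+)/2$. It is likely that there are more than $L$ of them, and hence likely that $u$ exists and $u\ge t-w$.

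We have $H(u)=0$, and no high or marginal item becomes uncached in $(u,t]$. Therefore,
$$
H(t)\le N^+(u)-N^+(t)-\#\{\text{requests in }(u,t]\text{ for uncached marginal items}\}. \tag{19}
$$
Thus $H\le\varepsilon\lambda$ is likely for every $\varepsilon>0$. The number of cached marginal items is $L-H-N^-+Z$, so it is likely within $\varepsilon\lambda$ of $\lambda\vartheta\int g$.

Next, let $\mathcal C$ be the set of marginal items cached at time $t$. Suppose that one of them is evicted while marginal at time $v>t$. The $L$ remaining items outrank it, so they are high or belong to $\mathcal C$. Since $|\mathcal C|\le L-N^-(t)+Z(t)$,
$$
\#\{\text{members of }\mathcal C\text{ not cached at }v\}\le N^-(v)-N^-(t)+Z(t). \tag{20}
$$
Hence it is likely that at most $\varepsilon\lambda$ members of $\mathcal C$ are evicted while marginal during any fixed window.

### B. The Age Distribution

We prove the following strengthening of part (a). For every interval $J$ and every $\zeta>0$, the number of cached marginal items with marginal age in $J$ is likely within $4\zeta\lambda$ of $\lambda\vartheta\int_Jg$.

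Fix a small $d>0$. For an integer $n$, let $\lambda d\,g(0)f_n$ be the number of cached marginal items of marginal age less than $d$ at time $t+nd$. Comparison with the pending items shows that $f_n\le2$ is likely. Put $f(x)=\min\{f_n,2\}$ for $(n-1)d<x\le nd$.

Given the history, pending items of marginal ages $x\in[0,d)$ independently remain pending and marginal for a further time $kd$, with probabilities
$$
\frac{g(x+kd)}{g(x)}\in\Big[\frac{g((k+1)d)}{g(0)},\ \frac{g(kd)}{g(d)}\Big].
$$
Apply Hoeffding's inequality to these survivals, and (20) to the evictions. At time $t+nd$, the number of cached marginal items with marginal age in $[kd,(k+1)d)$ likely lies between
$$
\lambda d\,f_{n-k}\,g((k+1)d)\qquad\text{and}\qquad\lambda d\,f_{n-k}\,g(kd)\,\frac{g(0)}{g(d)},
$$
up to an arbitrarily small multiple of $\lambda$. The quantity $\lambda f_{n-k}\int_{kd}^{(k+1)d}g$ lies in the same range.

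Since $g$ is monotone, integrable, and right-continuous at zero,
$$
d\sum_{k\ge0}\Big[g(kd)\frac{g(0)}{g(d)}-g((k+1)d)\Big]\to0\qquad\text{as }d\to0 .
$$
Ages beyond a large fixed cutoff, and the two cells containing the ends of $J$, contribute little by comparison with the Poisson counts of pending items.

Thus, for every $\varepsilon>0$, all sufficiently small $d$, and each fixed $n$, the number of cached marginal items with marginal age in $J$ at time $t+nd$ is likely within $\varepsilon\lambda$ of
$$
\lambda\,\big(f*(g\mathbb 1_J)\big)(nd). \tag{21}
$$
Take $J=[0,\infty)$ and use the occupancy estimate following (19). The function $f*g$ is Lipschitz with constant $4g(0)$. Hence, for $d$ small enough and each fixed real $x$, it is likely that
$$
\big|\big((f-\vartheta)*g\big)(x)\big|\le3\varepsilon. \tag{22}
$$

The Fourier transform $\hat g$ has no zeros. Indeed, $\hat g(0)>0$. For $\omega\ne0$, the real part of $\mathrm i\omega\hat g(\omega)$ is $\int_{(0,\infty)}(1-\cos\omega x)\,(-dg)(x)$. This is positive because $-dg$ has a positive density on $[x_0,x_0+2\delta]$.

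Wiener's theorem [19] states that the translates of an integrable function span a dense subspace of $L^1(\mathbb R)$ if its Fourier transform has no zeros. We may therefore choose finitely many $b_l$ and $z_l$ with
$$
\Big\|g\mathbb 1_J-\sum_lb_l\,g(\cdot+z_l)\Big\|_1\le\zeta .
$$
Next choose $\varepsilon\le\zeta$ with $3\varepsilon\sum_l|b_l|\le\zeta$, and then choose $d$. Since $|f-\vartheta|\le2$, inequality (22) at the points $z_l$ shows that $|((f-\vartheta)*(g\mathbb 1_J))(0)|\le3\zeta$ is likely. Together with (21) for $n=0$, this proves the claim.

### C. The Tail Bounds

Take $J=[x_0,x_0+\delta]$. Because $0<\vartheta<1$, there is a $c_1>0$ for which both of the following events are likely:

- at time $t$, at least $c_1\lambda$ cached marginal items have marginal age in $J$;
- at time $t-\delta$, at least $c_1\lambda$ uncached marginal items have marginal age in $J$.

For $0\le x\le\delta$, let $Q(x)$ count the requests in $(t,t+x]$ for items of the first group, whether or not they are still cached. Let $Q'(x)$ count the requests in $(t-x,t]$ for items of the second group.

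Condition on the history at the time when a group is selected. Its items have independent request times, each with density at least $c_0$ over the next $\delta$ time units. On the corresponding likely event, $e^{-Q(x)}$ and $e^{-Q'(x)}$ thus have conditional mean at most $e^{-c_0c_1\lambda x/2}$. Put $\gamma=c_0c_1/8$. Markov's inequality and a union bound over the grid $x=k/\lambda$ show that
$$
Y=\sup_{0\le x\le\delta}[2\gamma\lambda x-Q(x)]\qquad\text{and}\qquad Y'=\sup_{0\le x\le\delta}[2\gamma\lambda x-Q'(x)]
$$
are light.

When $u\ge t-w$, we have $\min\{t-u,\delta\}\ge(\delta/w)(t-u)$. The last term of (19) counts at least $Q'(\min\{t-u,\delta\})$ requests. Hence $H\le F_{\gamma\delta/w}+Y'$, and $H$ is light.

Finally, suppose that $G_\delta>0$ and $Z(t)=0$. At $v=t+\xi$, the left side of (20) is at least $G_\delta$ and at least $Q(\xi)$. Therefore,
$$
G_\delta+Q(\xi)\le2F_{\gamma/2}+\gamma\lambda\xi,
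\qquad\text{so}\qquad
G_\delta+\gamma\lambda\xi\le2F_{\gamma/2}+Y .
$$
Thus $G_\delta$ and $\lambda\xi$ are light. ∎
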